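# The Order–Bandwidth Trade-off in Online Model Order Reduction of Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online reduced order model (ROM) runs beside a full order model (FOM) and is kept close to it by a driving input. If the driving channel is unrestricted, one state per output gives any accuracy. The order $r$ must therefore be weighed against the bandwidth $\beta$ of that channel, which we measure by a Bode-type integral. We determine this trade-off, up to absolute constants, for every stable linear time-invariant FOM, with accuracy measured through $(\gamma,\delta)$-similarity. From the frequency response of the FOM we define a number $N(a,\varepsilon)$ and prove the following. (1) Every stable linear ROM of accuracy $\varepsilon$ satisfies $r+\beta/(2a)\ge N(a,\varepsilon)$ for all $a>0$. (2) The same inequality holds, with optimal coefficients, for linear time-varying filters that track the FOM output, where $\beta$ is the noise gain. (3) Whenever order $r$, bandwidth $\beta$ and accuracy $\varepsilon$ are attainable, a greedy moment matching algorithm attains $16r$, $32\beta$ and $3\varepsilon$. (4) A similar guarantee holds among block-diagonal ROMs of any stable interconnection, with no small-gain condition. (5) For tracking filters, the loss in error and in noise gain falls to a factor $1+\theta$ at order $O(r/\theta^4)$.

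## I. Introduction

A ROM that is simulated on its own cannot follow a plant that is subject to unknown disturbances. Bajaj, Beck and Gupta [1] therefore proposed *online* reduction, in which the ROM receives a driving input computed from the state of the FOM. They measure accuracy by the $(\gamma,\delta)$-similarity of [2] and search for the ROM through a bilinear matrix inequality (BMI). They leave open how to relax the BMI and how to improve their bounds for interconnected systems.

Behind both questions lies a more basic one: how many states does an online ROM need? We answer it up to absolute constants.

### A. Literature Review

1. **Limits of offline reduction.** Hankel singular values bound the error of undriven ROMs from above and below [3]. The lower bound does not survive the addition of a driving input. Moment matching [4] is inexpensive, but in general it carries no guarantee relative to the best model of a given order.

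2. **Reduced-order estimation.** A driven ROM is closely related to an observer. Fixed-order estimators have been described by first-order optimality conditions [5], [6] and by matrix inequalities with rank constraints [7]. These descriptions are nonconvex.

3. **Limits of feedback.** Bode integrals constrain filters and loops whatever their order [8]. The internal model principle constrains the order, but it concerns exact regulation [9]. Interpolation with a degree constraint parametrizes low-degree sensitivity functions [10] and supports methods for shaping them [11], [12]. We know of no earlier lower bound that combines order with bandwidth and is tight, up to absolute constants, for every stable system.

4. **Interconnected systems.** Modular reduction converts a global error requirement into sufficient local ones [13], [14]. The bound in [1, Sec. IV] for general interconnections requires the sum of certain subsystem gains to be less than one. These results do not compare the total order with the least possible one.

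### B. Motivation

Order alone does not measure the cost of an online ROM. Let the FOM have transfer matrix $G$, input $w$ and output $y\in\mathbb R^p$, and take

$$\dot z=-z+c\,d_2,\qquad y_r=z,\qquad d_2=y-y_r .$$

Then $y-y_r=\frac{s+1}{s+1+c}Gw$. Both the error and the driving input have gain at most $\|(s+1)G\|_\infty/(1+c)$, which tends to zero as $c\to\infty$.

This ROM has order $p$ and contains no information about the FOM. It copies the output through an ever wider channel, and it would copy measurement noise as well. The meaningful question is how much bandwidth can be saved by giving the ROM more states.

### C. Contributions

Throughout, the FOM is finite-dimensional, stable, strictly proper, linear and time-invariant (LTI). No constant below depends on its order, its numbers of inputs and outputs, or its conditioning.

1. We prove $r+\beta/(2a)\ge N(a,\varepsilon)$ for all $(\gamma,\delta)$-ROMs and all linear time-varying tracking filters (Theorem III.1). For filters, neither coefficient can be lowered (Theorem VII.1).
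2. We show that moment matching meets this bound up to absolute factors in order, bandwidth and accuracy (Theorems IV.1 and IV.2). The algorithm uses peak-gain computations in place of a BMI.
3. We prove both bounds for block-diagonal ROMs of a stable interconnection, with constants independent of the number of subsystems (Theorem V.1).
4. For tracking filters, we lower the loss in error and noise gain to a factor $1+\theta$ by using $O(r/\theta^4)$ states (Theorem VI.1).

The central step is Lemma 2: any tracking filter can be made to forget at rate $a$, with no increase in error, at a cost in noise gain of at most $2a$ per state.

Several tools are borrowed. Shifted Riccati equations go back to [15]. The way a filtering error becomes a trace over a time window resembles the relation between filtering and smoothing in [16], and that trace is the statistical dimension used in [17]. Our searches adapt the maximal-volume principle [18] and local search for experimental design [19]. Appendix B uses the barrier method of [20], which was applied to column selection in [21].

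Section II states the problem. Sections III and IV give the lower and upper bounds. Sections V and VI treat interconnections and the factor $1+\theta$. Section VII contains a case study, and Section VIII concludes.

*Notation:* The imaginary unit is $\iota$, and $^*$ denotes the adjoint. For matrices, $|\cdot|$ is the Frobenius norm. The norm of $\mathcal L_2[0,\infty)$ is $\|\cdot\|$, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the $\mathcal H_2$ and $\mathcal H_\infty$ norms. Logarithms are natural, and $\log^+=\max(\log,0)$. Inner products are linear in the second argument. All systems start at rest. A system of order zero has zero output.

## II. Preliminaries and Problem Statement

### A. Preliminaries

*1) Online ROMs.* The FOM and the ROM are the real systems

$$\Sigma^n:\ \begin{cases}\dot x=Ax+Bu_1+Ed_1,\\ y=Cx,\end{cases}\qquad \Sigma^r:\ \begin{cases}\dot z=A_rz+B_ru_2+E_rd_2,\\ y_r=C_rz,\end{cases}$$

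with $A$ and $A_r$ Hurwitz. The driving input $d_2$ may have any dimension. Put $w=\mathrm{col}(u_1,d_1)\in\mathbb R^q$ and

$$G(s)=C(sI-A)^{-1}[B\ \ E],\qquad H_r(s)=C_r(sI-A_r)^{-1}E_r .$$

Following [1], [2], for $\gamma,\delta>0$ we call $\Sigma^r$ a $(\gamma,\delta)$-ROM if there are $\epsilon_0,\eta,\mu>0$ with the following property. For all $u_1,u_2,d_1\in\mathcal L_2$, some $d_2\in\mathcal L_2$ gives

$$\|y-y_r\|^2+\eta\|d_2\|^2\le\gamma\|u_1-u_2\|^2+(\delta-\epsilon_0)\|\mathrm{col}(u_1,u_2)\|^2+(\mu-\epsilon_0)\|d_1\|^2. \tag{1}$$

By rescaling $E_r$, we always take $\eta=1$.

**Definition 1.** The ROM has *accuracy* $\varepsilon$ if (1) holds with $\gamma+\delta\le\varepsilon^2$ and $\mu\le\varepsilon^2$. It has *bandwidth* $\beta$ if

$$\frac1{2\pi}\int_{\mathbb R}\log\det\big(I+H_r(\iota\omega)H_r(\iota\omega)^*\big)\,d\omega\le\beta. \tag{2}$$

The sum $\gamma+\delta$ is the objective of [1]. The bound on $\mu$ quantifies robustness, and other weightings of the disturbance are obtained by scaling $E$. The integral in (2) is twice the information rate from a unit white driving input to the ROM output observed in unit white noise.

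*2) Trackers.* A *tracker* of order $r$ is a real filter

$$\dot z=F(t)z+L(t)y,\qquad \hat y=C_r(t)z,\qquad z\in\mathbb R^r,$$

with piecewise continuous coefficients. Write $\hat y(t)=\int_0^tk(t,s)y(s)\,ds$.

**Definition 2.** The tracker has *error* $\varepsilon$ if $\|y-\hat y\|\le\varepsilon\|w\|$ for all $w\in\mathcal L_2$. It has *noise gain* $\beta$ if

$$\liminf_{T\to\infty}\frac1T\int_0^T\!\!\int_0^t|k(t,s)|^2\,ds\,dt\le\beta .$$

For a stable LTI tracker with transfer matrix $K$, these conditions read $\|(I-K)G\|_\infty\le\varepsilon$ and $\|K\|_2^2\le\beta$. The next lemma, proved in Appendix A, links the two definitions.

**Lemma 1.**

(a) A ROM with accuracy $\varepsilon$ and bandwidth $\beta$ yields a stable LTI tracker of the same order with error $\varepsilon$ and noise gain $\beta$.

(b) Let an LTI tracker have $F$ Hurwitz, $\mathrm{spec}(F+LC_r)\subset\iota\mathbb R$, error less than $\varepsilon/\sqrt2$ and noise gain $\beta$. For small $\nu>0$, the ROM with the same $C_r$ and

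$$A_r=F+LC_r-\nu I,\qquad B_r=0,\qquad E_r=L$$

has accuracy $\varepsilon$ and bandwidth $2\beta$, with driving input $d_2=y-y_r$.

Both constructions preserve block-diagonal structure.

*3) Tones.* For $a>0$, let $\mathcal F_a$ be the Hilbert space of signals $f:(-\infty,0]\to\mathbb C^p$ with inner product

$$\langle f,g\rangle=2a\int_{-\infty}^0e^{2at}f(t)^*g(t)\,dt$$

and norm $\|\cdot\|_a$. A *tone* is a steady-state response $f(t)=G(\iota\omega)be^{\iota\omega t}$ with $\omega\in\mathbb R$ and $b\in\mathbb C^q$. It is a *unit tone* if $|b|=1$.

For a list of tones $f_1,\dots,f_m$, with repetitions allowed, put

$$v_j=G(\iota\omega_j)b_j,\qquad V=[v_1\ \cdots\ v_m],\qquad \Lambda=\mathrm{diag}(\iota\omega_j).$$

The Gram matrix of the list has entries

$$\Gamma_{jl}=\langle f_j,f_l\rangle=\frac{2a\,v_j^*v_l}{2a+\iota(\omega_l-\omega_j)} .$$

Hence

$$2a\Gamma+\Gamma\Lambda-\Lambda\Gamma=2aV^*V, \tag{3}$$

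and taking traces gives

$$\operatorname{tr}(XV^*V)=\operatorname{tr}(X\Gamma)\quad\text{whenever }X\Gamma=\Gamma X. \tag{4}$$

**Definition 3.** For $a,\varepsilon>0$, the *online dimension* of the FOM is

$$N(a,\varepsilon)=\sup\Big\{\operatorname{tr}\Gamma(I+\Gamma)^{-1}-\varepsilon^2\sum_j|b_j|^2\Big\}, \tag{5}$$

where the supremum is over all finite lists of tones, including the empty list.

The first term is a smoothed count of the output directions that are excited above unit level within a time of order $1/a$. The second term charges for the input power used.

### B. Problem Statement

**Problem 1.** Given $\Sigma^n$, determine which triples of order, bandwidth and accuracy are attainable, and construct ROMs that attain them. Do the same when the ROM must consist of one block for each subsystem of an interconnection.

We solve Problem 1 up to absolute factors in each of the three quantities.

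## III. The Order–Bandwidth Inequality

We first show that low order can be exchanged for short memory. Double integrals in this section are over $0\le s\le t\le T$.

**Lemma 2.** Let $a,T>0$, and consider a tracker of order $r$ with kernel $k$ and residual $e=y-\hat y$. There is a tracker of order $r$ on $[0,T]$, with kernel $\tilde k$ and residual $\tilde e$, such that

$$\int_0^T|\tilde e|^2dt\le\int_0^T|e|^2dt\quad\text{for every }y\in\mathcal L_2, \tag{6}$$

$$\iint e^{2a(t-s)}|\tilde k(t,s)|^2\le\iint|k(t,s)|^2+2arT+1. \tag{7}$$

*Proof.* Assume $r\ge1$, put $R=C_r^\top C_r$ and fix $\nu>0$. Let $O\succ0$ be the observability Gramian defined by

$$-\dot O=F^\top O+OF+R,\qquad O(T)=\nu I .$$

Then $\int_0^T\operatorname{tr}L^\top OL\,dt\to\iint|k|^2$ as $\nu\to0$. The inverse $U=O^{-1}$ satisfies

$$\dot U=FU+UF^\top+URU. \tag{8}$$

Let $\Delta$ solve

$$\dot\Delta=F\Delta+\Delta F^\top-\Delta R\Delta+2a(\Delta+U),\qquad\Delta(0)=\nu U(0). \tag{9}$$

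This is the Kalman filter equation for $(F+aI,C_r)$ with process noise $2aU$. Its solution therefore exists and is positive definite on $[0,T]$. The new tracker keeps $C_r$ and has

$$\tilde F=F-\Delta R,\qquad\tilde L=L+\Delta C_r^\top .$$

*The residual.* The difference $\xi=\tilde z-z$ of the two states satisfies $\dot\xi=F\xi+\Delta C_r^\top\tilde e$ and $\xi(0)=0$. Also $e=\tilde e+C_r\xi$. By (9),

$$\frac d{dt}\,\xi^\top\Delta^{-1}\xi\le|C_r\xi|^2+2\tilde e^\top C_r\xi=|e|^2-|\tilde e|^2 .$$

Integration gives (6).

*The kernel.* Put $\Omega=U+\Delta$. Adding (8) and (9) and substituting $U=\Omega-\Delta$, we find

$$\dot\Omega=(\tilde F+aI)\Omega+\Omega(\tilde F+aI)^\top+\Omega R\Omega. \tag{10}$$

Thus $\Omega^{-1}$ solves the observability Gramian equation of $(\tilde F+aI,C_r)$ with a positive definite terminal value. It follows that

$$\iint e^{2a(t-s)}|\tilde k|^2\le\int_0^T\operatorname{tr}\tilde L^\top\Omega^{-1}\tilde L\,dt\le\int_0^T\big(\operatorname{tr}L^\top OL+\operatorname{tr}R\Delta\big)\,dt. \tag{11}$$

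The second step applies the inequality

$$(f+g)^\top(U+\Delta)^{-1}(f+g)\le f^\top U^{-1}f+g^\top\Delta^{-1}g$$

to corresponding columns of $L$ and $\Delta C_r^\top$.

Finally, (8) and (10) give

$$\frac d{dt}\log\frac{\det\Omega}{\det U}=2ar-\operatorname{tr}R\Delta .$$

The logarithm equals $r\log(1+\nu)$ at $t=0$ and is nonnegative at $t=T$. Hence

$$\int_0^T\operatorname{tr}R\Delta\,dt\le2arT+r\log(1+\nu).$$

Substituting this in (11) and taking $\nu$ small proves (7). ∎

The lower bound follows by testing the new tracker on tones.

**Theorem III.1.** Suppose that $\Sigma^n$ has a ROM of order $r$, bandwidth $\beta$ and accuracy $\varepsilon$, or a possibly time-varying tracker of order $r$, noise gain $\beta$ and error $\varepsilon$. Then

$$r+\frac{\beta}{2a}\ \ge\ N(a,\varepsilon)\qquad\text{for every }a>0. \tag{12}$$

*Proof.* By Lemma 1(a), it suffices to treat trackers. The error bound and (6) extend to complex signals by taking real and imaginary parts.

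Fix a list of tones. Let the columns of $Y(t)$ be the responses of the FOM to the inputs $b_je^{\iota\omega_jt}$, $t\ge0$. Since $A$ is Hurwitz, $Y(t)=Ve^{\Lambda t}+o(1)$ as $t\to\infty$, and

$$\Gamma_t:=2a\int_0^te^{-2a(t-s)}Y(s)^*Y(s)\,ds=e^{-\Lambda t}\Gamma e^{\Lambda t}+o(1).$$

By (4),

$$\varphi(t):=\operatorname{tr}Y(t)(I+\Gamma_t)^{-1}Y(t)^*\ \longrightarrow\ \operatorname{tr}V(I+\Gamma)^{-1}V^*=\operatorname{tr}\Gamma(I+\Gamma)^{-1}. \tag{13}$$

Fix $T$ and take $\tilde k$ from Lemma 2. For $t\le T$, put

$$\mathcal E(t)=Y(t)-\int_0^t\tilde k(t,s)Y(s)\,ds,\qquad Z=Y(t)(I+\Gamma_t)^{-1}.$$

The Cauchy–Schwarz inequality gives

$$\begin{aligned}\varphi(t)&=\operatorname{tr}\mathcal E(t)Z^*+\int_0^t\operatorname{tr}\tilde k(t,s)Y(s)Z^*\,ds\\&\le\Big(|\mathcal E(t)|^2+\frac1{2a}\int_0^te^{2a(t-s)}|\tilde k(t,s)|^2ds\Big)^{1/2}\big(\operatorname{tr}Z(I+\Gamma_t)Z^*\big)^{1/2}.\end{aligned}$$

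The last trace equals $\varphi(t)$. Therefore

$$\varphi(t)\le|\mathcal E(t)|^2+\frac1{2a}\int_0^te^{2a(t-s)}|\tilde k(t,s)|^2ds .$$

Apply the error bound to the inputs truncated at time $T$. By causality and (6), $\int_0^T|\mathcal E|^2dt\le\varepsilon^2T\sum_j|b_j|^2$. Together with (7), this yields

$$\frac1T\int_0^T\varphi\,dt\le\varepsilon^2\sum_j|b_j|^2+r+\frac1{2aT}\Big(\iint|k|^2+1\Big).$$

The function $\varphi$ does not depend on $T$. Take the lower limit as $T\to\infty$, use (13), and take the supremum over lists. ∎

Applied to the example of Section I-B, the theorem shows that $N(a,\varepsilon)$ is always finite.

**Remark 1.** A stable feedback loop with strictly proper loop gain of order $r$ and sensitivity $S$ is a tracker with $K=I-S$. Hence $\|SG\|_\infty\le\varepsilon$ forces $r+\|I-S\|_2^2/(2a)\ge N(a,\varepsilon)$. This is a quantitative internal model principle: each dimension of the disturbance that the loop does not model costs $2a$ in noise gain.

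## IV. Near-Optimal ROMs by Moment Matching

Fix $a,\varepsilon>0$ and write $N=N(a,\varepsilon)$. The next lemma turns approximation in $\mathcal F_a$ into tracking.

For a list of tones, define $J:\mathbb C^m\to\mathcal F_a$ by $J\alpha=\sum_j\alpha_jf_j$, so that $\Gamma=J^*J$. For $\lambda\ge0$ with $\Gamma+\lambda I\succ0$, put

$$\Pi=J(\Gamma+\lambda I)^{-1}J^*,\qquad K(s)=2aV(\Gamma+\lambda I)^{-1}\big((s+2a)I-\Lambda\big)^{-1}V^*. \tag{14}$$

**Lemma 3.** The stable, possibly complex, filter $K$ satisfies

$$\|(I-K)G\|_\infty=\sup_{f\text{ a unit tone}}\|f-\Pi f\|_a,\qquad\|K\|_2^2\le2a\operatorname{tr}\Pi^2 .$$

If $\lambda=0$, then $\Pi$ is the orthogonal projection onto the span of the list, and $K$ has a realization of order $m$ with $F$ Hurwitz and $F+LC_r=\Lambda$. If the span is also closed under conjugation, this realization is similar to a real one.

*Proof.* Let $f=ve^{\iota\omega t}$. Then $J^*f=2a((\iota\omega+2a)I-\Lambda)^{-1}V^*v$, so $K(\iota\omega)v=(\Pi f)(0)$.

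Put $\alpha=(\Gamma+\lambda I)^{-1}J^*f$ and $\rho=f-J\alpha$. Then

$$J^*\rho=\lambda\alpha,\qquad\dot\rho=\iota\omega\rho+J(\iota\omega I-\Lambda)\alpha .$$

Hence $\langle\rho,\dot\rho\rangle=\iota\omega\|\rho\|_a^2+\lambda\alpha^*(\iota\omega I-\Lambda)\alpha$ is purely imaginary. Consequently,

$$|v-K(\iota\omega)v|^2=|\rho(0)|^2=\int_{-\infty}^0\frac d{dt}\big(e^{2at}|\rho|^2\big)dt=\|\rho\|_a^2+\frac1a\operatorname{Re}\langle\rho,\dot\rho\rangle=\|\rho\|_a^2 .$$

Taking $v=G(\iota\omega)b$ proves the first claim.

Next, $2a\int_0^\infty e^{-2at}e^{\Lambda t}V^*Ve^{-\Lambda t}dt=\Gamma$. The impulse response $k$ of $K$ therefore satisfies, by (4),

$$\|K\|_2^2\le\int_0^\infty e^{2at}|k(t)|^2dt=2a\operatorname{tr}V\Gamma(\Gamma+\lambda I)^{-2}V^*=2a\operatorname{tr}\Pi^2 .$$

For $\lambda=0$, take $C_r=V$, $L=2a\Gamma^{-1}V^*$ and $F=\Gamma^{-1}(\Lambda-2aI)\Gamma$. Then (3) gives $F+LC_r=\Lambda$. On the span, the matrices $\Lambda$, $V$ and $\Gamma$ represent differentiation, evaluation at zero and the inner product. In a basis of real signals all three are real, and so are $L$ and $F$. ∎

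It remains to choose the tones. Distances below are measured in $\mathcal F_a$.

**Algorithm 1.** Start with the empty list and repeat the following steps.

1. If a member of the list is at distance less than $2\varepsilon$ from the span of the others, delete it.
2. Otherwise, if a unit tone is at distance more than $2.1\varepsilon$ from the span of the list, insert it.
3. Otherwise, stop.

The list stays linearly independent. By Lemma 3, step 2 amounts to finding the peak gain of $(I-K)G$, together with a frequency and a direction that attain it.

**Theorem IV.1.** Whenever no deletion is possible, the list in Algorithm 1 has at most $4N$ members. The algorithm stops after at most $82N\log^+(\|G\|_\infty/2\varepsilon)$ insertions. Its final list yields a ROM of order at most $8N$, bandwidth $32aN$ and accuracy $3\varepsilon$, driven by $d_2=y-y_r$.

*Proof.* The squared distance from $f_j$ to the span of the other members is $1/(\Gamma^{-1})_{jj}$. Suppose that no deletion is possible, and divide each $b_j$ by $2\varepsilon$. The rescaled list has

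$$\operatorname{tr}\Gamma^{-1}\le m,\qquad\varepsilon^2\sum_j|b_j|^2=m/4 .$$

Since $u\mapsto1/(1+u)$ is convex and decreasing,

$$\operatorname{tr}\Gamma(I+\Gamma)^{-1}=\operatorname{tr}(I+\Gamma^{-1})^{-1}\ge m/2 .$$

Thus (5) gives $m\le4N$.

For the unscaled list, consider $D=\det\Gamma/(2\varepsilon)^{2m}$, which starts at $1$. A deletion increases $D$, and an insertion multiplies it by more than $1.05^2$. When no deletion is possible, Hadamard's inequality gives

$$\log D\le8N\log^+(\|G\|_\infty/2\varepsilon).$$

Since $4/\log1.05<82$, the bound on the number of insertions follows.

At termination, adjoin the conjugate tones and extract a basis of the resulting span. It has at most $8N$ members, and every unit tone lies within $2.1\varepsilon$ of its span. Lemma 3 with $\lambda=0$ gives a real tracker with error $2.1\varepsilon$ and noise gain $16aN$. Since $2.1\sqrt2<3$, Lemma 1(b) gives the ROM. ∎

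Combining the two bounds gives our main result.

**Theorem IV.2.** Let $\Sigma^n$ be stable, let $r\ge1$ and $\beta,\varepsilon>0$, and put $a=\beta/(2r)$. Each of the following statements implies the next.

(i) There is a ROM of order $r$, bandwidth $\beta$ and accuracy $\varepsilon$, or a tracker of order $r$, noise gain $\beta$ and error $\varepsilon$.

(ii) $N(a,\varepsilon)\le2r$.

(iii) After at most $164\,r\log^+(\|G\|_\infty/2\varepsilon)$ insertions, Algorithm 1 yields a ROM of order at most $16r$, bandwidth $32\beta$ and accuracy $3\varepsilon$.

Moreover, if the algorithm reaches a list of more than $8r$ tones from which none can be deleted, that list certifies that (i) is false.

*Proof.* Apply Theorems III.1 and IV.1, noting that $r+\beta/(2a)=2r$. ∎

**Remark 2.** Up to a change of basis and the small shift $\nu$, the ROM has $A_r=\Lambda$ and $C_r=V$. It is built from the interpolation points and tangential moments of $G$, as in [4]. Its driving input uses only the present output mismatch. The competing ROMs in (i) may use the whole state of the FOM and even the future of the disturbance. That additional information is therefore worth only constant factors.

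## V. Model Order Reduction of Interconnected Systems

Let $\Sigma^n$ now be a stable interconnection of $\ell$ subsystems with outputs $y^{(1)},\dots,y^{(\ell)}$. We assume nothing else about the subsystems or their coupling.

A ROM is *modular* if $A_r$, $E_r$ and $C_r$ are block diagonal, with block $i$ reproducing $y^{(i)}$. A tracker is modular if $F$, $L$ and $C_r$ are block diagonal in the same way. Order, bandwidth and accuracy refer to the whole system. The accuracy requirement thus couples the blocks, and the design must decide how to share states among them.

Split each tone into components $f^{(i)}$, and let $\Gamma_i$ be the Gram matrix of the $i$th components of a list. Define

$$N_{\rm mod}(a,\varepsilon)=\sup\Big\{\sum_{i=1}^\ell\operatorname{tr}\Gamma_i(I+\Gamma_i)^{-1}-\varepsilon^2\sum_j|b_j|^2\Big\}.$$

Using one list in every block would lose a factor $\ell$. The following lemma, proved in Appendix B, lets each block keep only what it needs.

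**Lemma 4.** Let $g_1,\dots,g_m$ lie in a Hilbert space, and put $Z=\sum_jg_jg_j^*$ and $\phi=\operatorname{tr}Z(I+Z)^{-1}$. One can select at most $4\phi$ of these vectors so that the orthogonal projection $Q$ onto the complement of their span satisfies $QZQ\preceq I$.

**Theorem V.1.** Let the interconnection be stable, let $a,\varepsilon>0$, and write $N_{\rm mod}=N_{\rm mod}(a,\varepsilon)$.

(a) Every modular ROM of order $r$, bandwidth $\beta$ and accuracy $\varepsilon$ satisfies $r+\beta/(2a)\ge N_{\rm mod}$. So does every modular tracker of order $r$, noise gain $\beta$ and error $\varepsilon$.

(b) There is a modular moment matching ROM of order at most $16N_{\rm mod}$, bandwidth $64aN_{\rm mod}$ and accuracy $4\varepsilon$. Each block is driven by its own output mismatch.

In particular, if a modular ROM attains $(r,\beta,\varepsilon)$ with $r,\beta>0$, the construction with $a=\beta/(2r)$ attains $(32r,64\beta,4\varepsilon)$.

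*Proof.* (a) Repeat the proof of Theorem III.1, applying Lemma 2 and the bound on $\varphi(t)$ to each block. Sum over the blocks before using the error bound. The orders and the squared kernel norms add, and the additive constant $1$ becomes $\ell$, which vanishes on division by $T$. The example of Section I-B is modular, so $N_{\rm mod}<\infty$.

(b) Replacing $G$ by $G/\varepsilon$, we may construct the tracker for $\varepsilon=1$. Let $h=1/8$. For a list of $m$ unit tones, put

$$\Xi_i=I+h\sum_jf_j^{(i)}f_j^{(i)*},\qquad\phi_i=\operatorname{tr}(I-\Xi_i^{-1}),$$

$$\chi_i(f)=\langle f^{(i)},\Xi_i^{-1}f^{(i)}\rangle,\qquad\chi(f)=\sum_i\chi_i(f).$$

Scaling each $b_j$ by $\sqrt h$ in the definition of $N_{\rm mod}$ gives

$$h\sum_j\chi(f_j)=\sum_i\phi_i\le N_{\rm mod}+hm. \tag{15}$$

Start from the empty list. Delete a member with $\chi<2$ if there is one. Otherwise insert a unit tone with $\chi>3$, and stop if there is none.

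A deletion multiplies $\prod_i\det\Xi_i$ by $\prod_i(1-h\chi_i)\ge1-h\chi>3/4$. An insertion multiplies it by $\prod_i(1+h\chi_i)\ge1+h\chi>11/8$. Hence $(3/4)^m\prod_i\det\Xi_i$ never decreases, and each insertion multiplies it by at least $33/32$.

When no deletion is possible, the left side of (15) is at least $2hm$. Then

$$hm\le N_{\rm mod},\qquad\sum_i\phi_i\le2N_{\rm mod},\qquad\prod_i\det\Xi_i\le\exp\big(N_{\rm mod}\|G\|_\infty^2\big).$$

The search therefore stops. At that point $\chi(f)\le3$ for every unit tone.

In each block, apply Lemma 4 to the vectors $\sqrt h\,f_j^{(i)}$, and let $Q_i$ be the resulting projection. For $\rho=Q_if^{(i)}$ we have $\langle\rho,\Xi_i\rho\rangle\le2\|\rho\|_a^2$, so

$$\|\rho\|_a^2=\langle\rho,f^{(i)}\rangle\le\langle\rho,\Xi_i\rho\rangle^{1/2}\chi_i(f)^{1/2}\le\|\rho\|_a\sqrt{2\chi_i(f)} .$$

Thus $\sum_i\|Q_if^{(i)}\|_a^2\le6$ for every unit tone.

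In each block, adjoin conjugates, extract a basis and apply Lemma 3 with $\lambda=0$. The proof of that lemma identifies the error of each block, tone by tone, with the distance to its span. We obtain a real modular tracker of order at most $8\sum_i\phi_i\le16N_{\rm mod}$, with noise gain $32aN_{\rm mod}$ and error $\sqrt6$. Since $\sqrt{12}<4$, Lemma 1(b) completes the proof. ∎

## VI. Approaching the Optimal Error and Noise Gain

For trackers, almost all of the loss can be moved into the order. We replace exact interpolation by the regularized filter (14) with $\lambda>0$.

**Theorem VI.1.** Let $0<\theta\le1/2$ and $N=N(a,\varepsilon)$. A search with $O\big(N\theta^{-5}\log(2+\|G\|_\infty/\varepsilon)\big)$ insertions yields a stable LTI tracker of order at most $275N/\theta^3$, with noise gain $(1+\theta/5)\,2aN$ and error $(1+\theta)\varepsilon$.

In particular, suppose that some tracker, possibly time-varying, has order $r\ge1$, noise gain $\beta>0$ and error $\varepsilon$. With $a=\theta\beta/(4r)$, the search yields order at most $700r/\theta^4$, noise gain $(1+\theta)\beta$ and error $(1+\theta)\varepsilon$.

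*Proof.* Scale $G$ so that $\varepsilon=1$. Put $\tau=\theta/5$ and $h=\tau^2$. For a list of $m$ unit tones, let

$$\Xi=I+h\sum_jf_jf_j^*,\qquad\Pi=I-\Xi^{-1}.$$

This $\Pi$ is the operator in (14) with $\lambda=1/h$, and (5) gives $\operatorname{tr}\Pi\le N+hm$. Define

$$\chi(f)=\langle f,\Xi^{-1}f\rangle,\qquad g(f)=\|\Xi^{-1}f\|_a^2+\tau\chi(f),$$

$$\Psi=\operatorname{tr}\Pi+\tau\log\det\Xi-\frac{hm}{1-3\tau}.$$

Note that $h\chi\le\tau g$.

Start from the empty list, for which $\Psi=0$. Delete a member with $g<1/(1-2\tau)$ if there is one. Otherwise insert a unit tone with $g>1/(1-5\tau)$, and stop if there is none.

By the rank-one update formulas, an insertion raises the sum of the first two terms of $\Psi$ by

$$\frac{h\|\Xi^{-1}f\|_a^2}{1+h\chi}+\tau\log(1+h\chi)\ \ge\ \frac{hg}{1+\tau g}\ >\ \frac h{1-4\tau}.$$

So $\Psi$ increases by at least $\tau^3$. A deletion lowers that sum by

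$$\frac{h\|\Xi^{-1}f\|_a^2}{1-h\chi}-\tau\log(1-h\chi)\ \le\ \frac{hg}{1-\tau g}\ <\ \frac h{1-3\tau},$$

so $\Psi$ does not decrease.

When no deletion is possible,

$$(1+2\tau)hm\le h\sum_jg(f_j)=(1+\tau)\operatorname{tr}\Pi-\operatorname{tr}\Pi^2 .$$

Using $\operatorname{tr}\Pi\le N+hm$, we obtain

$$\operatorname{tr}\Pi^2+\tau^3m\le(1+\tau)N. \tag{16}$$

Hadamard's inequality also gives $\Psi\le N+\tau m\log(1+h\|G\|_\infty^2)$. Together with (16), this proves termination and the bound on insertions.

At termination, Lemma 3 and (16) give

$$\|(I-K)G\|_\infty^2\le\frac1{1-\theta}\le(1+\theta)^2,\qquad\|K\|_2^2\le(1+\tau)\,2aN .$$

Replace the impulse response of $K$ by its real part. Since $G$ is real, neither norm increases. The order is then at most $2m\le275N/\theta^3$.

For the last assertion, Theorem III.1 gives $N\le r(1+2/\theta)\le2.5r/\theta$ and $2aN\le(1+\theta/2)\beta$. It remains to note that $(1+\theta/5)(1+\theta/2)\le1+\theta$. ∎

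## VII. Case Study: A Lightly Damped Structure

For even $n$, consider the scalar FOM of order $n$ given by

$$G(s)=\sum_{j=1}^{n/2}\frac{2M\zeta s}{s^2+2\zeta s+\omega_j^2},\qquad\omega_j=j-\tfrac12 ,$$

where $M>1$ is the height of each resonance and $\zeta>0$ is the damping.

Here neither resource is needed in quantity on its own. One state suffices if the noise gain is unrestricted. With $n$ states, narrow notches make the noise gain tend to zero with $\zeta$. Between these extremes, (12) is asymptotically exact.

**Theorem VII.1.** Fix $0<\theta<\alpha<1$ and put $a=(\log M)/(2\pi)$. Take $M$ sufficiently large, then $n$ sufficiently large, then $\zeta$ sufficiently small. Then $N(a,1)\ge(1-\theta)n$, and some LTI tracker with error $1$ has

$$r\le\alpha n,\qquad\frac\beta{2a}\le(1-\alpha+\theta)n .$$

Consequently, (12) becomes false for trackers if either term on its left side is multiplied by a constant less than one.

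*Proof.* Every term of $G$ has nonnegative real part on the imaginary axis, so $|G(\pm\iota\omega_j)|\ge M$. The $n$ signals $Me^{\pm\iota\omega_jt}$ are therefore tones with $|b|\le1$. They are orthogonal in the unweighted space $\mathcal L_2[-2\pi,0]$, and $e^{2at}\ge M^{-2}$ on that interval. Hence $\Gamma\succeq cI$ with $c=2\log M$. Scaling each $b$ by $c^{-1/4}$ in (5) gives

$$N(a,1)\ge n\big(1-2/\sqrt c\,\big),$$

which proves the first claim.

For the tracker, put $\omega_0=(1-\alpha+\theta/2)n/2$. Let $S_0$ be the ratio of two monic Butterworth polynomials of degree $l$ with

$$|S_0(\iota\omega)|^2=\frac{\omega^{2l}+\omega_0^{2l}}{\omega^{2l}+8M^2\omega_0^{2l}} .$$

Then $|S_0(\iota\omega)|\le1/(2M)$ for $|\omega|\le\omega_0$. For small $\nu>0$, define

$$S(s)=S_0(s)\prod_{\omega_j>\omega_0}\frac{s^2+\omega_j^2}{s^2+2\nu s+\omega_j^2},\qquad K=1-S .$$

Since $|S|\le1$ on the imaginary axis, $|K|^2\le2\operatorname{Re}K$ there. Integrating gives

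$$\|K\|_2^2\le\lim_{s\to\infty}sK(s)\le\omega_0\frac{(8M^2)^{1/(2l)}-1}{\sin(\pi/(2l))}+n\nu .$$

The fraction tends to $\log(8M^2)/\pi$ as $l\to\infty$. We can thus fix $M$, $l$ and $\nu$, independently of $n$, so that $\|K\|_2^2/(2a)\le(1-\alpha+\theta)n$. The order of $K$ is at most $l+(\alpha-\theta/2)n+2$, which is at most $\alpha n$ for large $n$.

Finally, $S$ does not depend on $\zeta$, and $|S(\pm\iota\omega_j)|\le1/(2M)$ at every resonance. Each term of $G$ is bounded by $M$ on the imaginary axis. As $\zeta\to0$, it tends to zero uniformly away from its own resonance. Hence $\limsup_{\zeta\to0}\|SG\|_\infty\le1/2$.

The last assertion follows by taking $\alpha=1/2$ and $\theta$ small. ∎

In this regime the least noise gain at order $r\approx\alpha n$ is asymptotic to $(n-r)(\log M)/\pi$. A resonance that is not modeled costs as much as if its peak filled the whole gap to the next resonance, however narrow the peak really is.

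## VIII. Discussion, Conclusion and Future Works

For stable LTI systems, the function $N(a,\varepsilon)$ determines the attainable order, bandwidth and accuracy of online reduction up to absolute factors. Moment matching, driven by the output mismatch, attains this limit within those factors. The same holds among block-diagonal ROMs of a stable interconnection.

The results have the following limits.

- The constants in the constructions are not claimed to be optimal, and we do not compute the best ROM of order exactly $r$. We count insertions rather than bit operations, and we report no numerical experiments.
- Accuracy uses the objective $\gamma+\delta$ of [1], under which $u_1$ acts as a further disturbance. If $\delta\ll\gamma$ is required, $B_r$ matters and we make no optimality claim.
- Theorem V.1 compares block-diagonal ROMs with one another. A ROM whose blocks exchange signals is subject only to Theorem III.1.
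- The lower bounds concern linear ROMs and trackers.

Natural next steps are the regime $\delta\ll\gamma$, ROMs with a prescribed communication graph, and the best dependence on $\theta$ in Theorem VI.1.

## Appendix A: Proof of Lemma 1

For Hurwitz $A_r$, let $P\succeq0$ be the stabilizing solution of

$$A_rP+PA_r^\top+E_rE_r^\top-PC_r^\top C_rP=0. \tag{17}$$

Put $L_0=PC_r^\top$, $F_0=A_r-L_0C_r$, $K_0=C_r(sI-F_0)^{-1}L_0$ and $S=I-K_0$. Equation (17) gives the standard return difference identity

$$S(I+H_rH_r^*)S^*=I\quad\text{on }\iota\mathbb R. \tag{18}$$

Also $\det S=\det(sI-A_r)/\det(sI-F_0)$. Integrating $-\log|\det S|^2$ factor by factor shows that the left side of (2) equals

$$\operatorname{tr}A_r-\operatorname{tr}F_0=\operatorname{tr}C_rPC_r^\top .$$

(a) Set $u_2=0$ and choose $d_2$ as in (1). Then $y=(y-y_r)+H_rd_2$, and (18) gives

$$\|Sy\|^2\le\|y-y_r\|^2+\|d_2\|^2\le\varepsilon^2\|w\|^2 .$$

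Equation (17) also reads $F_0P+PF_0^\top+L_0L_0^\top+E_rE_r^\top=0$. Hence $\|K_0\|_2^2\le\operatorname{tr}C_rPC_r^\top\le\beta$, and $K_0$ is the required tracker. If the ROM is block diagonal, so is $P$, by uniqueness.

(b) Let $K$ be the transfer matrix of the tracker. With $d_2=y-y_r$, the map from $y$ to $y_r$ is $K(s+\nu)$. Its $\mathcal H_2$ norm is at most that of $K$, and it tends to $K$ in $\mathcal H_\infty$ as $\nu\to0$. For small $\nu$ there is thus a constant $c\in(0,\varepsilon^2)$ with

$$\|y-y_r\|^2+\|d_2\|^2=2\|y-y_r\|^2\le c\|w\|^2 .$$

So (1) holds with $\gamma=\epsilon_0=(\varepsilon^2-c)/2$ and $\delta=\mu=c+\epsilon_0$.

Let $F_\nu=F-\nu I$, and let $X$ solve $F_\nu X+XF_\nu^\top+LL^\top=0$. Subtracting (17), with $E_r=L$, from twice this equation gives

$$F_\nu(2X-P)+(2X-P)F_\nu^\top+(L-L_0)(L-L_0)^\top=0 .$$

Hence $P\preceq2X$, and $\operatorname{tr}C_rPC_r^\top\le2\|K\|_2^2\le2\beta$. The formulas for $A_r$ and $E_r$ preserve block-diagonal structure. ∎

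## Appendix B: Proof of Lemma 4

We may assume that the space is finite-dimensional and that $\phi>0$. For an orthogonal projection $Q$, let $Z_Q$ be $QZQ$ acting on the range of $Q$. Call a pair $(Q,t)$ *admissible* if $I-tZ_Q\succ0$ and

$$\Phi(Q,t):=\operatorname{tr}Z_Q(I-tZ_Q)^{-1}\le\phi .$$

The pair $(I,-1)$ is admissible. We show that selecting one vector lets us increase $t$ by $1/(2\phi)$. If $Z_Q=0$ at any stage, we are done.

Let $(Q,t)$ be admissible and put $t'=t+1/(2\phi)$. Each eigenvalue $\kappa$ of $Z_Q(I-tZ_Q)^{-1}$ lies in $[0,\phi]$, so $I-t'Z_Q\succ0$. Put $W=(I-t'Z_Q)^{-1}$. The corresponding eigenvalue of $Z_QW$ is $\kappa'=\kappa/(1-\kappa/(2\phi))$. It satisfies $\kappa'\le2\kappa$ and $\kappa'-\kappa\le\kappa'^2/(2\phi)$. Therefore

$$\sum\kappa'\le2\phi,\qquad\Phi(Q,t')\le\phi+\frac1{2\phi}\sum\kappa'^2. \tag{19}$$

For $u_j=Qg_j\ne0$, let $Q_j$ project onto the orthogonal complement of $u_j$ in the range of $Q$. The compression of $W^{-1}$ to that complement has inverse $W-Wu_ju_j^*W/(u_j^*Wu_j)$. Hence

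$$\Phi(Q_j,t')=\Phi(Q,t')-\frac{u_j^*WZ_QWu_j}{u_j^*Wu_j}.$$

Since $\sum_ju_ju_j^*=Z_Q$, the numerators sum to $\sum\kappa'^2$ and the denominators sum to $\sum\kappa'$. By (19), some $j$ makes $(Q_j,t')$ admissible. We select that $g_j$.

After $l=\lfloor4\phi\rfloor$ selections, $t=-1+l/(2\phi)$. Every positive eigenvalue $\sigma$ of $Z_Q$ satisfies $\sigma/(1-t\sigma)\le\phi$, so

$$\frac1\sigma\ge t+\frac1\phi=-1+\frac{l+2}{2\phi}\ge1 .$$

Thus $QZQ\preceq I$. ∎
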